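\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\rootrank}{\rank_{\surd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Square root rank lower bounds do not need primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square root rank of a nonnegative matrix is the least rank obtainable from its entrywise square root by
changing signs. Known examples where it far exceeds the positive semidefinite rank depend on primes dividing
the entries. We show that the phenomenon occurs for all real values of the entries. Every nonnegative
$N$-by-$N$ matrix of rank two, with no two rows or columns proportional, has square root rank
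$\Omega(\sqrt{N/\log N})$. The base polytope of every strictly submodular function, and in particular every
permutahedron, has exponential square root rank. Our tool is a bound on how much signs can help: for matrices
of bounded rank with entries in a bounded positive range, they save at most a square root, up to logarithmic
factors.
\end{abstract}

\section{Introduction}
Take the entrywise square root $\sqrt A$ of a nonnegative matrix $A$, and change the signs of any set of entries.
The least rank that can be reached in this way is the square root rank of $A$. The signs can matter a great deal.
For the $N$-by-$N$ matrix of inner products modulo two they lower the rank from $N-1$ to $O(\sqrt N)$ \cite{LWW17},
and finding the best signs is strongly NP-hard \cite{GSSV26}.

The square root rank is the least size of a positive semidefinite (PSD) factorization whose factors all have
rank one \cite{GRT13}. It therefore bounds the PSD-rank from above. When $A$ is the slack matrix of a polytope, the
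PSD-rank is the least size of a semidefinite lift \cite{GPT13}, and choosing good signs is one of the few
general ways to construct such a lift. The same quantity limits the expressive power of real Born machines and squared
probabilistic circuits \cite{GSPEC19,LMV25}.

Lower bounds on PSD-rank, such as those of \cite{LRS15}, apply to the square root rank as well. The arguments we know
of that go far beyond the PSD-rank are arithmetic. Fawzi et al.\ \cite{FGPRT15} showed that the rank-two matrix
$[n_i+n_j-1]$ has full square root rank if the increasing integers $n_i$ are chosen to make every $2n_i-1$ prime.
Lee and Wei \cite{LW14} proved exponential bounds for two matrices arising from the correlation polytope,
\[
M_n(x,y)=(x^Ty-1)(x^Ty-2), \qquad F_n(x,y)=x^Ty\,(x^Ty-1), \qquad x,y\in\{0,1\}^n ,
\]
the second of which has nonnegative rank only $O(n^2)$. They find a submatrix whose diagonal entries are divisible by
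a prime that divides no other nonzero entry, and use the symmetry between $\sqrt p$ and $-\sqrt p$.

Much less is known when the entries are arbitrary real numbers. Bhardwaj \cite{Bha26} recently proved a lower bound of
$\log_3(2N+1)$ for every polytope with $N$ vertices. This bound holds even if only the vertex factors must have rank
one, and in that setting its order is correct for regular polygons and permutahedra.

This leads us to ask whether the primes are the cause of large square root rank, or only a way to certify it.
Could some cleverly chosen real numbers $a_i,b_j$ make $[\pm\sqrt{a_i+b_j}]$ have tiny rank? Could some
realization of the permutahedron have a small rank-one factorization?

We show that the answer to both questions is no. Every nonnegative $N$-by-$N$ matrix of rank two, without
proportional rows or columns, has square root rank $\Omega(\sqrt{N/\log N})$ (Theorem~\ref{thm:two}). The base polytope of
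every strictly submodular function on $n$ elements has square root rank $2^{\Theta(n)}$ (Corollary~\ref{cor:perm}).
The exponential bounds for $M_n$ and $F_n$ survive any perturbation of the entries of size $2^{-\gamma n}$, for
each fixed $\gamma>0$ (Theorem~\ref{thm:stable}). Finally, we determine the square root rank up to a polynomial for
every matrix whose rows list the values of univariate polynomials of bounded degree (Theorem~\ref{thm:poly}). This gives a bound of
$N^{\Omega(1)}$ for every $N$-gon inscribed in a circle.

All of these come from one observation. If a choice of signs makes the rank small, then the matrix of signs is very
close to a low-rank matrix. Being an integer matrix, it must then have low rank itself. We can therefore multiply
the signs away at a roughly quadratic cost, and we are left with the single matrix $\sqrt A$.

\section{Preliminaries}

\subsection{Notation and definitions}
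All matrices are real, and logarithms are to base two. We write $\circ$ for the entrywise product and $J$ for the
all-ones matrix. The matrices $\sqrt A$, $|A|$ and $p[A]$ are obtained by applying the nonnegative square root, the absolute
value and a polynomial $p$ to each entry of $A$. The largest absolute value of an entry is $\|A\|_\infty$, and the spectral
norm is $\|A\|$. A \emph{sign matrix} has entries $\pm1$.

\begin{definition}
The square root rank of a nonnegative matrix $A$ is
\[
\rootrank(A)=\min\{\rank(S\circ\sqrt A): S \text{ a sign matrix}\}.
\]
The square root rank of a polytope is that of its slack matrix, which records the slack of each vertex in each
facet inequality.
\end{definition}

Neither $\rootrank(A)$ nor $\rank(\sqrt A)$ changes when rows or columns are scaled by positive numbers, and neither
increases on passing to a submatrix. We use this without further comment.

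\subsection{Basic facts about rank}
The first fact is standard. Its last two parts follow by counting monomials.
\begin{fact}\label{ft:count}
\begin{enumerate}
\item $\rank(A\circ B)\le\rank(A)\rank(B)$.
\item If $\rank(A)\le r$ and $\deg p<m$, then $\rank(p[A])\le\binom{m-1+r}{r}\le m^r$.
\item Suppose the columns of $A$ are indexed by $y\in\{0,1\}^\ell$ or $y\in\{\pm1\}^\ell$, and each row is a
polynomial in $y$ of degree at most $s$, where $1\le s\le \ell$. Then $\rank(A)\le(e\ell/s)^s$.
\end{enumerate}
\end{fact}

We need two theorems of Forster.
\begin{fact}[\cite{For02}]\label{ft:forster}
\begin{enumerate}
\item Let $H$ be an $M$-by-$N$ sign matrix. If $A(i,j)H(i,j)>0$ for all $i,j$, then $\rank(A)\ge\sqrt{MN}/\|H\|$.
\item Let $v_1,\ldots,v_N\in\R^r$, where $N\ge r$ and any $r$ of the vectors are linearly independent. There is an
invertible matrix $T$ such that the unit vectors $w_j=Tv_j/\|Tv_j\|$ satisfy $\sum_j w_jw_j^T=(N/r)I$.
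\end{enumerate}
\end{fact}

Applying a polynomial entrywise is a familiar way to trade rank for accuracy; see for example \cite{Alo09}.
We use the Taylor polynomials of $(1-z)^{-1/2}$, namely $p_m(z)=\sum_{j<m}c_jz^j$ with $c_j=4^{-j}\binom{2j}{j}$.
\begin{lemma}\label{lem:taylor}
For $m\ge1$ and $-1<z<1$ we have $|p_m(z)\sqrt{1-z}-1|\le|z|^m$.
\end{lemma}
\begin{proof}
The left side is $\sqrt{1-z}\,|\sum_{j\ge m}c_jz^j|$. The $c_j$ are positive and decreasing, and $c_1=1/2$.
For $z\ge0$ the sum is at most $z^m\sum_{j\ge0}c_jz^j=z^m(1-z)^{-1/2}$. For $z<0$ it alternates, so its absolute
value is at most $|z|^m/2$, while $\sqrt{1-z}<2$.
\end{proof}

\section{Removing the signs}
In this section we bound the rank of $\sqrt A$ in terms of the square root rank of $A$, and give three applications.
The starting point is that a sign matrix cannot be very well approximated by a matrix of much smaller rank.
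We prove this by comparing an analytic upper bound on a determinant with the fact that it is an integer. This is an
old idea, used for instance by Bombieri and Pila \cite{BP89}. For approximations of the identity matrix, sharper bounds are due to
Alon \cite{Alo09}.

\begin{theorem}\label{thm:key}
Let $S$ be a sign matrix, and suppose $\|S-C\|_\infty\le\varepsilon$ for a matrix $C$ of rank at most $k$, where $k\ge1$.
If $\lambda\ge2$ is an integer with $\lambda^2k\,(2\lambda k\varepsilon^2)^{\lambda-1}<1$, then $\rank(S)<\lambda k$.
In particular, $\rank(S)<2k$ whenever $4k\varepsilon<1$.
\end{theorem}
\begin{proof}
Otherwise $S$ has a nonsingular $\lambda k$-by-$\lambda k$ submatrix $S'$, with singular values
$\sigma_1\ge\sigma_2\ge\cdots$. Its squared Frobenius norm is $\sum_i\sigma_i^2=\lambda^2k^2$. The corresponding
submatrix of $C$ has rank at most $k$, so the Eckart--Young theorem gives
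$\sum_{i>k}\sigma_i^2\le\lambda^2k^2\varepsilon^2$. Apply the inequality of arithmetic and geometric means to the first
$k$ values $\sigma_i^2$, and separately to the remaining $(\lambda-1)k$. As $\lambda/(\lambda-1)\le2$, we get
\[
\det(S')^2\le(\lambda^2k)^k\,(2\lambda k\varepsilon^2)^{(\lambda-1)k}<1 .
\]
This is impossible for a nonzero integer. The last statement is the case $\lambda=2$.
\end{proof}

To use Theorem~\ref{thm:key} we need a low-rank matrix that approximately cancels the magnitudes of $\sqrt A$. This matrix
does not depend on the signs.
\begin{theorem}\label{thm:remove}
Let $A$ have positive entries, and suppose $\|G\circ\sqrt A-J\|_\infty\le\varepsilon$ for a matrix $G$ of rank at most
$R$, where $R\ge1$ and $\varepsilon>0$. Then
\[
\rootrank(A)\ge\min\left\{\frac1{4R\varepsilon},\ \sqrt{\frac{\rank(\sqrt A)}{2R}}\right\}.
\]
\end{theorem}
\begin{proof}
Let $B=S\circ\sqrt A$ have rank $d=\rootrank(A)$, and assume $4Rd\varepsilon<1$. The matrix
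$G\circ B=S\circ(G\circ\sqrt A)$ has rank at most $Rd$ and is entrywise within $\varepsilon$ of $S$.
By Theorem~\ref{thm:key}, $\rank(S)<2Rd$. Since $\sqrt A=S\circ B$, we conclude that $\rank(\sqrt A)\le2Rd^2$.
\end{proof}

For matrices of bounded rank and range, it follows that signs save little more than a square root.
\begin{theorem}\label{thm:bounded}
For all $r\ge1$ and $\kappa>1$ there is $c>0$ with the following property. If $A$ has rank at most $r$ and entries in
$[1,\kappa]$, and $\rho=\rank(\sqrt A)$, then
\[
\frac{c\sqrt\rho}{(\log2\rho)^{r/2}}\le\rootrank(A)\le\rho .
\]
\end{theorem}
\begin{proof}
The upper bound is immediate. Write $A/\kappa=J-Z$, so the entries of $Z$ lie in $[0,\theta]$ with $\theta=1-1/\kappa$.
The matrix $G=p_m[Z]$ is a polynomial of degree less than $m$ applied entrywise to $A$, so its rank is at most $m^r$.
By Lemma~\ref{lem:taylor} we may apply Theorem~\ref{thm:remove} to $A/\kappa$ with $R=m^r$ and $\varepsilon=\theta^m$.
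Some $m=O_{r,\kappa}(\log2\rho)$ satisfies $\theta^{-m}\ge4m^r\rho$, and for this $m$ we get
$\rootrank(A)\ge\sqrt{\rho/(2m^r)}$.
\end{proof}

\subsection{Application to rank-two matrices}
A nonnegative matrix of rank two has nonnegative rank two \cite{CR93}, and hence PSD-rank two. Deleting a row or column
that is a multiple of another does not change its square root rank. We show that, once such repetitions are removed, the
square root rank is always large. We first recall a classical fact about powers, with its proof.

\begin{lemma}\label{lem:rolle}
Let $a_1,\ldots,a_h$ be distinct positive numbers, and let $\gamma\in\R$ not be an integer. A nontrivial linear
combination of the functions $(t+a_i)^\gamma$ has at most $h-1$ positive zeros. Consequently
$[\sqrt{a_i+b_j}]$ is nonsingular for any distinct positive $b_1,\ldots,b_h$.
\end{lemma}
\begin{proof}
Let $g=\sum_i\mu_i(t+a_i)^\gamma$. If only $\mu_h$ is nonzero, in particular if $h=1$, then $g$ has no positive zeros. Otherwise
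\[
\bigl((t+a_h)^{-\gamma}g\bigr)'=\gamma\,(t+a_h)^{-\gamma-1}\sum_{i<h}\mu_i(a_h-a_i)(t+a_i)^{\gamma-1}
\]
has at most $h-2$ positive zeros by induction on $h$, and we apply Rolle's theorem.
\end{proof}

\begin{theorem}\label{thm:two}
Let $A$ be a nonnegative $N$-by-$N$ matrix of rank two, with $N\ge3$, in which no row is a multiple of another row and no
column is a multiple of another column. Then
\[
\rootrank(A)\ge\frac12\sqrt{\frac{N-2}{\lceil\log N\rceil}} .
\]
\end{theorem}
\begin{proof}
The columns of $A$ generate a pointed two-dimensional cone. Taking its two extreme rays, we can write
$A(i,j)=u_iv_j+u_i'v_j'$ with all four factors nonnegative. At most two of the pairs $(u_i,u_i')$ have a zero
coordinate, and the same holds for the pairs $(v_j,v_j')$. Delete two rows and two columns, including these, and divide by
$u_i'v_j$. After reordering we have the matrix $[a_i+b_j]$, where $0<a_1<\cdots<a_{N-2}$ and $0<b_1<\cdots<b_{N-2}$.

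Let $h=\lceil(N-2)/2\rceil$. Transposing if necessary, we may assume $a_h\le b_h$. Keep the first $h$ rows and the last
$h$ columns. Since $2h\le N-1$, we have $a_i\le b_j$ throughout this submatrix. Multiplying column $j$ by $2/(3b_j)$
gives the matrix $A'=J-Z$ with
\[
Z(i,j)=\frac13-\frac23\cdot\frac{a_i}{b_j},\qquad \|Z\|_\infty\le\frac13 .
\]
Lemma~\ref{lem:rolle} shows that $\rank(\sqrt{A'})=h$.

Let $m=\lceil\log N\rceil$. The matrix $G=p_m[Z]$ is a polynomial of degree less than $m$ applied to the rank-one matrix
$[a_i/b_j]$, so $\rank(G)\le m$. Lemma~\ref{lem:taylor} and Theorem~\ref{thm:remove} give
\[
\rootrank(A)\ge\min\left\{\frac{3^m}{4m},\ \sqrt{\frac h{2m}}\right\}.
\]
The second term is at least $\sqrt{(N-2)/(4m)}$. So is the first, because $N\le2^m$ and $(3/\sqrt2)^m\ge2\sqrt m$.
\end{proof}

\subsection{Application to permutahedra}
Theorem~\ref{thm:remove} also gives exponential bounds. These apply to a class of matrices defined only by linearity and a
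pattern of strict inequalities.

\begin{definition}
A \emph{cube matrix} of order $k\ge1$ is a nonnegative matrix with rows and columns indexed by $\{\pm1\}^k$, in which row $x$
is an affine function of $y$ whose unique minimum is at $y=x$. Equivalently,
\[
A(x,y)=c_x-\sum_{i=1}^ka_{x,i}x_iy_i,\qquad a_{x,i}>0,\qquad c_x\ge s_x:=\sum_{i=1}^ka_{x,i} .
\]
\end{definition}
Such a matrix has nonnegative rank at most $2k+1$, because $A(x,y)=(c_x-s_x)+\sum_{i:x_i\ne y_i}2a_{x,i}$.

\begin{theorem}\label{thm:cube}
Every cube matrix of order $k$ has square root rank at least $2^{\lfloor k/4096\rfloor-2}$.
\end{theorem}
\begin{proof}
Let $m=\lfloor k/4096\rfloor$, which we may assume is positive, and let $\ell=16m\le k/256$. We first find a subcube on
which many rows are nearly constant. Choose uniformly a set $L\subseteq\{1,\ldots,k\}$ of size $\ell$, and then uniform
signs $w_i$ for $i\notin L$. Call a row $x$ \emph{good} if
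\[
\sum_{i\in L}a_{x,i}\le\frac{s_x}{128}\qquad\text{and}\qquad\sum_{i\notin L}a_{x,i}x_iw_i\le0 .
\]
The first event has probability at least $1/2$ by Markov's inequality. Given $L$, the second has probability at least
$1/2$ by symmetry. So we can fix $L$ and $w$ for which at least a quarter of the rows are good.

The restrictions of the good rows $x$ to $L$ take $M\ge2^\ell/4$ different values. Keep one good row for each value,
and keep the $2^\ell$ columns that agree with $w$ outside $L$. Divide row $x$ by
$c_x-\sum_{i\notin L}a_{x,i}x_iw_i$, which is at least $s_x$. The result is a matrix $A'=J-Z$ with
\[
Z(x,y)=\sum_{i\in L}z_{x,i}y_i,\qquad z_{x,i}x_i>0,\qquad\sum_{i\in L}|z_{x,i}|\le2^{-7}.
\]

Next we bound the rank of $\sqrt{A'}$. For $T\subseteq L$, let $\Phi(x,T)$ be the average of
$\sqrt{A'(x,y)}\prod_{i\in T}y_i$ over the columns $y$. The columns of $\Phi$ are combinations of those of $\sqrt{A'}$.
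Put $\varphi(u)=\sqrt{1-u}$. For a smooth function $g$, the number $(g(1)-g(-1))/2$ is the average of $g'$ on $[-1,1]$.
Using this in each coordinate of $T$ gives
\[
\Phi(x,T)=\Bigl(\prod_{i\in T}z_{x,i}\Bigr)\ \mathbb E\ \varphi^{(|T|)}\Bigl(\sum_{i\in L}z_{x,i}\xi_i\Bigr),
\]
where the $\xi_i$ are independent, uniform on $[-1,1]$ for $i\in T$, and uniform on $\{\pm1\}$ otherwise. On $(-1,1)$ the
function $\varphi$ is positive and all of its derivatives are negative. After negating the columns with $T\ne\emptyset$, the
sign of $\Phi(x,T)$ is therefore $H(x,T)=\prod_{i\in T}x_i$. The $M$ rows of $H$ are orthogonal and have length
$2^{\ell/2}$, so $\|H\|=2^{\ell/2}$. By Fact~\ref{ft:forster},
\[
\rank(\sqrt{A'})\ge\rank(\Phi)\ge\sqrt M\ge2^{8m-1}.
\]

Finally, each row of $G=p_m[Z]$ has degree at most $m$ in $y$, so $\rank(G)\le(16e)^m\le2^{6m}$. By
Lemma~\ref{lem:taylor} we can take $\varepsilon=2^{-7m}$ in Theorem~\ref{thm:remove}, which gives
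$\rootrank(A')\ge\min\{2^{m-2},2^{m-1}\}$.
\end{proof}

Let $f$ be a real function on the subsets of $[n]=\{1,\ldots,n\}$, with $f(\emptyset)=0$. It is \emph{strictly submodular} if
$f(U)+f(V)>f(U\cup V)+f(U\cap V)$ whenever neither of $U,V$ contains the other. Its base polytope is
\[
P_f=\Bigl\{v\in\R^n:\ \sum_{e\in U}v_e\le f(U)\text{ for all }U\subseteq[n],\quad\sum_{e\in[n]}v_e=f([n])\Bigr\}.
\]
The facets of $P_f$ correspond to the nonempty proper subsets $U$. Each ordering of $[n]$ gives a vertex, with
$v_e=f(V\cup\{e\})-f(V)$ where $V$ is the set of elements before $e$ \cite{Edm70,Fuj05}.

\begin{corollary}\label{cor:perm}
For $n\ge2$ and every strictly submodular $f$, the square root rank of $P_f$ lies between $2^{\lfloor n/8192\rfloor-2}$
and $2^n$.
\end{corollary}
\begin{proof}
The upper bound holds because there are fewer than $2^n$ facets. Let $k=\lfloor n/2\rfloor$. For $y\in\{\pm1\}^k$, list the
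pairs $\{2i-1,2i\}$ in increasing order, placing $2i-1$ before $2i$ exactly when $y_i=1$. If $n$ is odd, place $n$ last.
In the resulting vertex, the coordinate of an element of pair $i$ depends only on whether it comes first or second in its
pair. It is larger in the first case, by
\[
\delta_i=f(V\cup\{2i-1\})+f(V\cup\{2i\})-f(V)-f(V\cup\{2i-1,2i\})>0,\qquad V=[2i-2].
\]
For $x\in\{\pm1\}^k$, let $U_x$ contain one element of each pair: $2i-1$ if $x_i=1$, and $2i$ otherwise. The slack of vertex
$y$ in facet $U_x$ is a number depending only on $x$, plus $\sum_{i:x_i\ne y_i}\delta_i$. These slacks form a cube matrix of
order $k$, and Theorem~\ref{thm:cube} applies.
\end{proof}

If $f(U)$ is the sum of the $|U|$ largest coordinates of a vector with distinct real coordinates, then $P_f$ is the convex hull
of the permutations of that vector. Each such permutahedron has a linear lift of size $O(n\log n)$ \cite{Goe15,KP11}, and
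so a factorization of that size with rank-one factors on one side \cite{Bha26}. Corollary~\ref{cor:perm} shows that asking
for rank one on both sides always makes the size exponential.

\subsection{Application to the correlation polytope}
Arbitrarily close to $M_n$ and $F_n$ there are matrices whose entries are all squares of rational numbers, and to which the
argument with primes does not apply. Our method applies throughout a neighborhood of radius $2^{-\gamma n}$.

\begin{theorem}\label{thm:stable}
For every $\gamma>0$ there is $c>0$ such that the following holds for all large $n$. If a nonnegative matrix is entrywise
within $2^{-\gamma n}$ of $M_n$ or of $F_n$, then its square root rank is at least $2^{cn}$.
\end{theorem}
\begin{proof}
Choose $0<\delta\le2^{-16}$ with $16\delta\log(e/(2\delta))<\gamma$. Put $m=\lfloor\delta n\rfloor$, $\ell=16m$ and
$\eta=2^{-\gamma n}$. Keep the rows and columns that have ones outside the first $\ell$ coordinates, and index them by
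$x,y\in\{0,1\}^\ell$. Let $A$ be this submatrix of $M_n$ or $F_n$, and let $A'$ be the same submatrix of the perturbed matrix.
Then
\[
\sqrt{A(x,y)}=\psi(u_0+x^Ty),\qquad\psi(u)=\sqrt{u^2-1/4},
\]
where $u_0=n-\ell-3/2$ for $M_n$ and $u_0=n-\ell-1/2$ for $F_n$. The entries of $A$ are at least one, so $A'$ is positive and
$\|\sqrt{A'}-\sqrt A\|_\infty\le\eta$.

We claim that $\sqrt{A'}$ is nonsingular. Let $\Delta$ be the forward difference operator. Newton's formula
$\psi(u_0+s)=\sum_j\binom sj\Delta^j\psi(u_0)$ gives $\sqrt A=W\Lambda W^T$. Here $W(x,T)=\prod_{i\in T}x_i$ for
$T\subseteq[\ell]$, and $\Lambda$ is diagonal with entries $\Delta^{|T|}\psi(u_0)$. The matrix $W$ is the $\ell$-th tensor power of
$\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, so $\|W^{-1}\|\le2^\ell$. We have $\Delta^j\psi(u_0)\ge1$ for
$j=0,1$. For larger $j$, expand $\psi(u)=u-1/(8u)-\cdots$, where the omitted terms are negative multiples of negative powers
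of $u$. The $j$-th differences of all negative powers have the same sign, so for $2\le j\le\ell$,
\[
|\Delta^j\psi(u_0)|\ge\frac{j!}{8u_0(u_0+1)\cdots(u_0+j)}\ge\frac{\ell!}{8n^{\ell+1}}\ge\frac1{8n}\Bigl(\frac\ell{en}\Bigr)^\ell .
\]
Thus the least singular value of $\sqrt A$ is at least $(\ell/(4en))^\ell/(8n)$. By the choice of $\delta$, for large $n$ this
exceeds $2^\ell\eta\ge\|\sqrt{A'}-\sqrt A\|$. Hence $\rank(\sqrt{A'})=2^{16m}$.

Now write $A=n^2(J-Z)$. The entries of $Z$ are nonnegative and at most $2(\ell+2)/n\le2^{-10}$. Let $G=p_m[Z]/n$, so that
$\|G\|_\infty\le1$. Its rows have degree at most $2m$ in $y$, so $\rank(G)\le(8e)^{2m}\le2^{9m}$. By
Lemma~\ref{lem:taylor}, and since $10\delta<\gamma$,
\[
\|G\circ\sqrt{A'}-J\|_\infty\le2^{-10m}+\eta\le2^{1-10m}.
\]
Theorem~\ref{thm:remove} gives $\rootrank(A')\ge2^{m-3}$, so we can take $c=\delta/2$.
\end{proof}

\section{An extension to polynomials of higher degree}
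Up to scaling, the rows of a rank-two matrix are the values of linear polynomials at a list of points. We now allow
polynomials of any fixed degree. A new feature is that many different rows may be easy together, as in the matrix
$[(t_j-a_i)^2]$. We show that this happens only for the evident reason.

Call two nonzero real polynomials \emph{equivalent} if they have the same complex roots of odd multiplicity.

\begin{theorem}\label{thm:poly}
For every $D\ge1$ there is $c>0$ with the following property. Let $f_1,\ldots,f_M$ be nonzero real polynomials of degree at most
$D$, falling into exactly $q$ equivalence classes. Let $t_1,\ldots,t_N$ be distinct real numbers, with $N>D$, such that the
matrix $A=[f_i(t_j)]$ is nonnegative. Then, with $s=\min\{q,N\}$,
\[
\frac{c\,s^{1/6}}{(\log2s)^{(D+1)/2}}\le\rootrank(A)\le(D/2+1)\,s .
\]
\end{theorem}

The proof rests on two lemmas, which we prove afterwards. The first finds a large submatrix to which
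Theorem~\ref{thm:bounded} applies, and the second takes the place of Lemma~\ref{lem:rolle}.

\begin{lemma}\label{lem:flat}
For every $r$ there are $\beta>0$ and $\kappa>1$ with the following property. Let $A(i,j)=u_i^Tv_j$ be a nonnegative $M$-by-$N$
matrix, where $N\ge r$, the $u_i\in\R^r$ are nonzero, and any $r$ of the $v_j\in\R^r$ are linearly independent. Then $A$ has a
submatrix with at least $\beta M$ rows and $\beta N$ columns whose entries lie in $[1,\kappa]$ after positive scaling of rows and
columns.
\end{lemma}

\begin{lemma}\label{lem:zeros}
Let $f_1,\ldots,f_h$ be pairwise inequivalent polynomials of degree at most $D$, and let $\Omega\subseteq\R$ be the set where all
of them are positive. A nontrivial linear combination of $\sqrt{f_1},\ldots,\sqrt{f_h}$ has at most $3Dh^3$ zeros in $\Omega$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The polynomials in one class have the form $f_i=\pm\pi g_i^2$, for a common real polynomial $\pi$ and real polynomials $g_i$ of
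degree at most $D/2$. The matrix $[\sqrt{|\pi(t_j)|}\,g_i(t_j)]$ is an entrywise square root of the corresponding rows, and has
rank at most $D/2+1$. Summing over the classes, and using also $\rootrank(A)\le N$, gives the upper bound.

For the lower bound, keep one row from each class. Apply Lemma~\ref{lem:flat} with $r=D+1$ and $v_j=(1,t_j,\ldots,t_j^D)$.
This gives a positive submatrix $A'$ with at least $\beta q$ rows and $\beta N$ columns. Let $\rho=\rank(\sqrt{A'})$, so
$1\le\rho\le s$. If $\sqrt{A'}$ has full row rank, then $\rho\ge\beta q$. If not, some $\rho+1$ of its rows are linearly dependent,
and Lemma~\ref{lem:zeros} gives $\beta N\le3D(\rho+1)^3$. In either case $\rho=\Omega_D(s^{1/3})$. Now apply
Theorem~\ref{thm:bounded} to the scaled matrix $A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
By Fact~\ref{ft:forster}, after a change of basis and positive scaling of rows and columns we may assume that the $u_i$ and $v_j$
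are unit vectors with $\sum_j(u_i^Tv_j)^2=N/r$ for every $i$. Call an entry \emph{large} if it is at least $\tau=1/\sqrt{2r}$.
All entries lie in $[0,1]$, so each row has at least $N/(2r)$ large entries.

Partition the unit sphere into $K=K(r)$ sets of diameter at most $\tau/4$. This partitions $A$ into at most $K^2$ submatrices. One
of them has at least $\beta MN$ large entries, where $\beta=1/(2rK^2)$, and so it has at least $\beta M$ rows and $\beta N$ columns.
Any two of its entries differ by at most $\tau/2$, so all of them lie in $[\tau/2,1]$. We take $\kappa=2/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
We use the Wronskian method of Voorhoeve and van der Poorten \cite{VP75}, in the form developed by Koiran, Portier and Tavenas
\cite{KPT15}.

First, the $\sqrt{f_i}$ are linearly independent on every interval in $\Omega$. Otherwise take a relation with the fewest
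terms, of which there are at least two. Some complex number $\zeta$ has odd multiplicity in one of the polynomials involved and even
multiplicity in another. Analytic continuation around a loop enclosing $\zeta$ and no other root negates some but not all of the
terms. Adding the two relations gives a shorter one, a contradiction.

Let $w_k$ be the Wronskian of $\sqrt{f_1},\ldots,\sqrt{f_k}$, with $w_0=1$. The $j$-th derivative of $\sqrt{f_i}$ is
$f_i^{1/2-j}$ times a polynomial of degree at most $Dj$. Hence $w_k$ is $\prod_{i\le k}f_i^{3/2-k}$ times a polynomial of degree at
most $Dk(k-1)$. This polynomial is nonzero, because linearly independent analytic functions have a nonzero Wronskian. Writing $\nu(\cdot)$
for the number of distinct zeros in $\Omega$, we get $\nu(w_k)\le Dh(h-1)$ for all $k\le h$.

Let $g=\sum_i\mu_i\sqrt{f_i}$, where we may assume that the numbering was chosen with $\mu_h\ne0$. Let $g_k$ be the Wronskian of
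$\sqrt{f_1},\ldots,\sqrt{f_k},g$, so that $g_0=g$ and $g_{h-1}=\mu_hw_h$. Jacobi's identity for Wronskians states that
\[
\Bigl(\frac{g_{k-1}}{w_k}\Bigr)'=\frac{w_{k-1}\,g_k}{w_k^2}\qquad(1\le k<h).
\]
Removing the zeros of $w_k$ from $\Omega$ leaves at most $Dh+1+\nu(w_k)$ intervals. Rolle's theorem on each of them gives
\[
\nu(g_{k-1})\le\nu(g_k)+\nu(w_{k-1})+2\nu(w_k)+Dh+1\le\nu(g_k)+3Dh^2 .
\]
Since $\nu(g_{h-1})\le Dh^2$, we conclude that $\nu(g)\le3Dh^3$.
\end{proof}

\begin{corollary}\label{cor:cyclic}
Every $N$-gon inscribed in a circle has square root rank at least $N^{1/6-o(1)}$. For fixed $D\ge2$, so does the convex hull of any
$N$ points on the moment curve $(t,t^2,\ldots,t^D)$.
\end{corollary}
\begin{proof}
On the moment curve, the slack of a facet is a polynomial of degree $D$ whose roots are the parameters of the $D$ vertices of that
facet. Different facets thus give inequivalent polynomials. Every vertex lies on at least $D$ facets, so there are at least $N$ facets,
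and Theorem~\ref{thm:poly} applies with $s=N$. For the circle, rotate so that $(-1,0)$ is not a vertex, write the vertices as
$(1-t_j^2,2t_j)/(1+t_j^2)$, and multiply column $j$ by $1+t_j^2$. Each edge then gives a quadratic whose roots are the parameters of its
endpoints, and the same argument works.
\end{proof}
By contrast, the regular $N$-gon has a linear lift of size $O(\log N)$ \cite{FRT12}.

\section{Perspective}
Our bounds lose a square root when the signs are removed. We close by showing that this loss is real in Theorem~\ref{thm:remove}, and
that the accuracy it demands cannot be dispensed with. Consider the simplest case $G=J$. Call a matrix \emph{$\varepsilon$-flat} if the
absolute values of its entries lie in $[1-\varepsilon,1+\varepsilon]$. For an $\varepsilon$-flat matrix $B$ of rank $d$, the largest possible
rank of $|B|$ jumps from quadratic to exponential in a power of $d$ as $\varepsilon$ passes $d^{-1/2}$.

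\begin{proposition}\label{prop:threshold}
Fix $0<\delta<1/2$, and let $d$ be large. The maximum of $\rank(|B|)$ over $\varepsilon$-flat matrices $B$ of rank at most $d$ is
$\Theta(d^2)$ if $0<\varepsilon\le d^{-1/2-\delta}$. It is at least $2^{\Omega(d^{2\delta})}$ if $d^{-1/2+\delta}\le\varepsilon<1$.
\end{proposition}
\begin{proof}
Suppose $\varepsilon\le d^{-1/2-\delta}$, and let $S$ be the sign pattern of $B$. Theorem~\ref{thm:key} applies with $C=B$, $k=d$ and
$\lambda=\lceil1/\delta\rceil+1$, as $\lambda^2d\,(2\lambda d\varepsilon^2)^{\lambda-1}=O_\delta(1/d)$. Hence
$\rank(|B|)=\rank(S\circ B)\le\lambda d^2$. For a matching example, let $H$ be a nonsingular sign matrix of order $k=\lfloor d/2\rfloor$, and put
$B=H\otimes J+\varepsilon\,J\otimes I$, with all factors of order $k$. Then $\rank(B)\le2k$, while $|B|=J\otimes J+\varepsilon\,H\otimes I$ has rank at
least $k^2-1$.

Now suppose $\varepsilon\ge d^{-1/2+\delta}$. By Hoeffding's inequality and a union bound over random sign vectors, there are
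$N=2^{\Omega(\varepsilon^2d)}$ unit vectors in $\R^{d-1}$ whose pairwise inner products have absolute value at most $\varepsilon/2$. Let $\Gamma$ be their
Gram matrix. Then $B=J-2\Gamma$ is $\varepsilon$-flat and has rank at most $d$. Its only negative entries are the diagonal entries $-1$, so $|B|=B+2I$ has
rank at least $N-d$.
\end{proof}

Taking $\varepsilon=1/2$ and $A=4B\circ B$ in the last example shows that the bound on the rank in Theorem~\ref{thm:bounded} is needed. So is the bound
on the range. The $N$-by-$N$ matrix $A=[(2i-2j+1)^2]$ has rank three and square root rank two. Taking second differences of the columns of $\sqrt A$
leaves a bidiagonal matrix of rank $N-2$.

Two questions remain open. First, we do not know whether Theorem~\ref{thm:two} can be improved to $\Omega(N)$, which the example with primes attains.
Second, we have not shown that \emph{every} convex $N$-gon has square root rank $N^{\Omega(1)}$. Lemma~\ref{lem:flat} and Theorem~\ref{thm:bounded} still
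remove the signs from a submatrix of linear size. What is missing is a lower bound on the rank of its nonnegative square root when the vertices do not lie
on a rational curve of low degree.

\end{document}
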